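# Membership Inference Is as Hard as Learning the Population

Claude

*Autonomous unpublished manuscript*

## Abstract

A membership-inference attacker rarely knows the population behind a training set, and has to rely on reference samples from it. Haghifam, Smith, and Ullman asked how many such samples it takes to compete with an attacker who knows the population exactly. They proved a superlinear lower bound for Gaussian mean estimation, using a mechanism that changes with the population.

We answer the question, in the worst case over algorithms, for essentially every class of populations. Competing with the informed attacker on training sets of size $n$ is equivalent to learning the population to squared Hellinger error $1/n$. The equivalence holds up to logarithmic factors in general, and up to constants when KL divergence and squared Hellinger distance are comparable. The sample complexity is $\Theta(nd^2)$ for Gaussians in $\mathbb R^d$, $\Theta(nd)$ for product distributions, and $\Theta(n2^d)$ for arbitrary distributions on $\{0,1\}^d$. Each lower bound uses one fixed, public algorithm, against which the informed attacker is almost always right and every attacker with too few samples is close to guessing.

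We also settle the question of a single-mechanism separation for Gaussian mean estimation. There is one estimator, accurate for every Gaussian, that requires $\Theta(nd^2)$ reference samples. In contrast, $O(n)$ samples suffice against any fixed noise-adding mechanism in the high-dimensional regime where the question was posed.

## 1 Introduction

What a model reveals about its training data depends on who is looking at it. An observer who knows the population can separate what is typical from what is peculiar to the training set, and an observer without that knowledge may be unable to. This matters when privacy is evaluated by running an attack. A failed attack is reassuring only if a better-informed attacker would also have failed.

**Membership-inference attacks.** In a membership-inference attack (MIA), the attacker holds an algorithm's output and a target record, and must decide whether the record was used in training [Hom+08, SOJH09, DSSUV15, SSSS17]. The standard attacks on neural networks obtain their knowledge of the population from a reference set about as large as the training set [SSSS17, Car+22].

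**Known bounds concern particular algorithms.** For mean estimation with known covariance, $O(n)$ reference samples suffice [DSSUV15]. Haghifam, Smith, and Ullman [HSU25], whose work is the closest to ours, showed that unknown covariance changes this. For noise-adding estimators with per-coordinate error $\rho$, they proved a lower bound of $\Omega(n+n^2\rho^2)$ and an upper bound of $O(d)$. The noise in their lower bound depends on the unknown covariance, so their attacker is ignorant of the mechanism as well as the population. They left open whether a single mechanism gives a separation.

More recently, Oakley et al. [Oak+26] evaluated attacks that first fit a Bayesian network to reference data. Levi and Dagan [LD26] showed that polynomially many samples can replace knowledge of the population in their attack on convex learners. Outside privacy, Hopkins et al. [HKLM23] studied whether PAC learners must learn the marginal distribution. To our knowledge, no earlier work characterizes the sample complexity of MIA for general populations and algorithms.

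An attacker can always learn the whole population accurately and then act as if informed. This looks wasteful, since the attacker needs only one bit about one record. We show that it is optimal.

> **Main Conceptual Result:** Competing with an informed attacker against every algorithm takes essentially as many reference samples as learning the joint distribution of an entire training set.

### 1.1 Problem Setup

**Sample-based MIA.** A population $P$ belongs to a known class $\mathcal P$. A randomized algorithm $A$ receives $S=(X_1,\dots,X_n)\sim P^n$. Let $X_0,Y_1,\dots,Y_m$ be further independent samples from $P$, and let $I$ be uniform in $[n]$. The *advantage* of an $m$-sample attack $\psi$ is
$$
\mathrm{adv}(\psi,A,P)=\Pr[\psi(Y^m,A(S),X_I)=\mathrm{IN}]-\Pr[\psi(Y^m,A(S),X_0)=\mathrm{IN}].
$$
The attack may depend on $A$ and $\mathcal P$, and its running time is unrestricted. Let $\mathrm{adv}^\star(A,P)$ be the best advantage of an *informed* attacker, who also knows $P$.

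Define $\mathsf M_\varepsilon(\mathcal P,n)$ as the least $m$ such that every algorithm $A$ admits an $m$-sample attack $\psi$ with
$$
\mathrm{adv}(\psi,A,P)\ge \mathrm{adv}^\star(A,P)-\varepsilon\qquad\text{for all }P\in\mathcal P .
$$

**Learning the population.** Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Define $\mathsf L(\mathcal P,\alpha)$ as the least number of samples from which some estimator achieves $H^2(\hat P,P)\le\alpha$ with probability at least $2/3$, for every $P\in\mathcal P$.

> What is $\mathsf M_\varepsilon(\mathcal P,n)$, and how much smaller can it be than the cost of learning the population?

### 1.2 Our Results

**Theorem 1.1** (Main Result, Informal Version of Theorems 3.1–3.3). *Fix $\varepsilon\in(0,1/4]$. Let $\mathcal P$ be any class of distributions on $\{0,1\}^d$ under which a training set is unlikely to contain duplicates. Then, for a constant $C=C(\varepsilon)$,*
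$$
\frac{\mathsf L\big(\mathcal P,\;C\log^3(nd)/n\big)}{C\log(nd)}-n\;\le\;\mathsf M_\varepsilon(\mathcal P,n)\;\le\;C\cdot\mathsf L\Big(\mathcal P,\frac1{Cn}\Big).
$$
*The same holds for totally bounded classes on general domains, with the KL radius of the class playing the role of $d$. The logarithms disappear if $\mathrm{KL}=O(H^2)$ on $\mathcal P$.*

The upper bound is the natural plug-in attack. Our contribution is the lower bound. For sufficiently large $n$ and $d$, with $d\ge C\log n$ in the discrete cases, we obtain the following rates.

| Class of populations | Sample complexity of MIA |
|---|---|
| Gaussians in $\mathbb R^d$, known covariance | $\Theta(nd)$ |
| Gaussians in $\mathbb R^d$, unknown covariance | $\Theta(nd^2)$ |
| Product distributions on $\{0,1\}^d$ | $\Theta(nd)$ |
| All distributions on $\{0,1\}^d$ | $\Theta(n2^d)$ |

**Tightness of Theorem 1.1.** The table is tight up to constants. We do not know whether the logarithmic factors are necessary for general classes.

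**What Does Theorem 1.1 Rule Out?** The lower bound gives one public algorithm and a family of populations on which the informed attacker has advantage at least $0.99$. Every attack with too few samples has advantage at most $0.01$ on some member of the family.

The theorem concerns the worst case over algorithms, and the general construction is artificial. A particular algorithm may be far easier to attack. However, Theorem 1.2(2) exhibits the same behavior in a very simple data release.

#### 1.2.1 Implications for Practical MIA and Auditing

Consider an audit that runs a sample-based attack and reports its advantage. If the audit is to be reliable for arbitrary algorithms, its reference set must be essentially large enough to train a generator whose synthetic training sets are statistically indistinguishable from real ones. Without assumptions on the population, this takes exponentially many samples. With such a generator, the optimal test for the synthetic population is nearly optimal for the real one.

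These conclusions concern attacks based on reference samples. They do not cover audits that plant canaries, or proofs of differential privacy.

#### 1.2.2 A Single Mechanism for Gaussian Mean Estimation

Following [HSU25], an estimator is *$\rho$-accurate* for $\mathcal N(\mu,\Sigma)$ if $\mathbb E\|\Sigma^{-1/2}(\hat\mu-\mu)\|^2\le d/n+\rho^2d$. It is *noise-adding* if it returns the empirical mean plus independent centered noise.

**Theorem 1.2** (Informal Version of Theorems 4.1–4.3).

1. *For $\rho\gtrsim n^{-1/2}$, there is a single estimator, $\rho$-accurate for every Gaussian, against which competing with the informed attacker takes $\Theta(nd^2)$ samples.*
2. *Suppose the covariance is known and $d\asymp n$. Cut the exact empirical mean into a constant number of segments, and publish them without labels. Competing with the informed attacker takes $\Theta(n^2)$ samples.*
3. *Against any fixed $\rho$-accurate noise-adding mechanism, $O(n)$ samples suffice when $d\gtrsim n+n^2\rho^2$, even if the covariance is unknown.*

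Part 1 gives the separation requested in [HSU25]. Its estimator stores information in low-order digits, a device also used in [SRS17]. Part 3 shows that leaving the noise-adding class is necessary.

### 1.3 Technical Overview

We want the algorithm to derive from its data a short key that only an informed attacker can recover. We call such a procedure a *lock*. Given a lock, the algorithm publishes a table in which one row contains hashes of the training records and the other rows are random. The key names the real row. Without it, a target's genuine match is lost among chance matches.

Building a lock is a problem of secret-key agreement [Wyn75, Mau93, AC93]. The sender has at most $n$ samples, the receiver knows $P$, and the eavesdropper has $m\gg n$ samples. Our only assumption is that $P$ is hard to learn.

**Attempt 1: Hide a block among decoys.** Draw $P$ from a prior that is hard for learning. Hide a block of real samples among decoys drawn from the prior predictive distribution, and use its position as the key. The informed attacker can find the block. But an eavesdropper may also find it, long before she has learned $P$.

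**Attempt 2: Improve the decoys.** Draw the decoys from a posterior predictive distribution instead. A telescoping argument, in the spirit of correlation rounding [RT12], finds a posterior at which $m$ further samples close only a small fraction of the remaining log-likelihood gap. For most blocks, some number of decoys now defeats the eavesdropper and not the informed attacker. However, that number depends on both $P$ and the block, so the algorithm cannot compute it.

**Our lower bound for arbitrary classes.** We guess the logarithm of the number of decoys from a geometric grid, independently for each of polylogarithmically many blocks. The decoys are arranged in rows, and a block's secret is only its row number. This caps what any one block can contribute. A correct guess gives the informed attacker a large lead, and a wrong guess costs only a constant in expectation. Hashing converts the total lead into a key.

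The grid is related to information-spectrum slicing [HTW16]. The hashing step is standard information reconciliation and privacy amplification [HILL99, RW05].

## 2 Preliminaries

### 2.1 Notation

The domain $\mathcal X$ is standard Borel. Each class has a common $\sigma$-finite dominating measure, so it is separable in the metric $H$. We identify distributions with densities and use natural logarithms. We use the bound $\mathrm{TV}(P^t,Q^t)\le\sqrt{2t}\,H(P,Q)$. A set is *$r$-separated* if its pairwise distances exceed $r$. For a discrete random variable $J$, the random variable $\Pr(J\mid V)$ is the conditional probability of its realized value.

The *KL radius* and *collision probability* of a class are
$$
\Gamma(\mathcal P)=\inf_Q\sup_{P\in\mathcal P}\mathrm{KL}(P\|Q),\qquad \mathrm{coll}(\mathcal P)=\sup_{P\in\mathcal P}\Pr_{X,X'\sim P}[X=X'] .
$$
Note that $\Gamma(\mathcal P)\le\min\{\log|\mathcal X|,\log|\mathcal P|\}$.

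Throughout, we fix $\varepsilon\in(0,1/4]$ and put
$$
\delta=\varepsilon^2/20,\qquad N=\lceil\delta^{-3}\rceil .
$$
Constants may depend on $\varepsilon$.

### 2.2 Separations and Locks

**Definition 2.1.** An algorithm $A$ is an *$(m,\varepsilon)$-separation* for $\mathcal P$ if there is a prior $\pi$ on $\mathcal P$ such that:

1. $\mathrm{adv}^\star(A,P)\ge1-\varepsilon$ for $\pi$-almost every $P$;
2. $\mathbb E_{P\sim\pi}\,\mathrm{adv}(\psi,A,P)\le\varepsilon$ for every $m$-sample attack $\psi$.

A separation implies $\mathsf M_\varepsilon(\mathcal P,n)>m$. A separation for a subclass is also one for the whole class.

To obtain a separation, it suffices to find a prior with
$$
\mathbb E\,\mathrm{adv}^\star(A,P)\ge1-5\delta\qquad\text{and}\qquad \sup_\psi\mathbb E\,\mathrm{adv}(\psi,A,P)\le7\delta. \tag{1}
$$
Indeed, the event $\mathrm{adv}^\star<1-\varepsilon$ then has probability at most $5\delta/\varepsilon$. After conditioning on its complement, every attack has average advantage at most $7\delta+10\delta/\varepsilon\le\varepsilon$.

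**Definition 2.2.** An *$(s,m)$-lock* for a prior $\pi$ is a randomized map from $s\ge1$ samples to a key $\kappa\in[N]$ and a message $\omega$. When $P\sim\pi$, and the input and $Y^m$ are independent samples from $P$, it must satisfy:

1. *Recovery.* Some function of $(P,\omega)$ equals $\kappa$ with probability at least $1-\delta$.
2. *Secrecy.* The law of $(\kappa,\omega,Y^m)$ is within total variation $\delta$ of that of $(\kappa',\omega,Y^m)$, where $\kappa'$ is independent and uniform.

## 3 Sample-based MIA for General Populations

**Theorem 3.1** (Lower bound). *There is $C=C(\varepsilon)$ with the following property. Let $\mathcal P$ be totally bounded in $H$, with $\Gamma=\Gamma(\mathcal P)<\infty$ and $\mathrm{coll}(\mathcal P)\le\delta^3/n^2$. Let $\alpha\in(0,1)$ and $\Lambda=\log(e+\Gamma/\alpha)$. If*
$$
n\ge C\Lambda^3/\alpha\qquad\text{and}\qquad \mathsf L(\mathcal P,\alpha)\ge C\Lambda\,(m+n),
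$$
*then $\mathcal P$ has an $(m,\varepsilon)$-separation on training sets of size $n$.*

Taking $\alpha=C\log^3(e+n\Gamma)/n$ gives the lower bound in Theorem 1.1. Some restriction on collisions is needed: on a small domain, even publishing the training set gives little membership advantage.

**Theorem 3.2** (Regular classes). *Let $\mathcal P$ be totally bounded, with $\mathrm{coll}(\mathcal P)\le\delta^3/n^2$. Suppose that $\mathrm{KL}(P\|P')\le\beta H^2(P,P')$ for all $P,P'\in\mathcal P$. There is $C=C(\varepsilon,\beta)$ such that $\mathcal P$ has an $(m,\varepsilon)$-separation whenever $\mathsf L(\mathcal P,C/n)\ge C(m+n)$.*

**Theorem 3.3** (Upper bound). *Every class satisfies*
$$
\mathsf M_\varepsilon(\mathcal P,n)\le O(\log(1/\varepsilon))\cdot\mathsf L\big(\mathcal P,\varepsilon^2/(48^2n)\big).
$$

Three rows of the table follow by applying Theorem 3.2 to these subclasses:

- Gaussians $\mathcal N(\mu,I)$ with $\|\mu\|\le1$;
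- product distributions whose mean is within Euclidean distance $1/4$ of $(\frac12,\dots,\frac12)$;
- distributions on $\{0,1\}^d$ with all masses in $[\frac12 2^{-d},\frac32 2^{-d}]$.

Each has $\beta=O(1)$. For small $\alpha$, the classical minimax rates for these subclasses and for the full classes agree. They are $\mathsf L=\Theta(d/\alpha)$, $\Theta(d/\alpha)$, and $\Theta(2^d/\alpha)$, respectively. The remaining row is Theorem 4.1.

### 3.1 Key Steps in the Proof of Theorem 3.1

The four lemmas below are proved in Appendix A.

#### 3.1.1 From a Lock to a Separation

**Lemma 3.4.** *Suppose $\mathrm{coll}(\mathcal P)\le\delta^3/n^2$, and some finitely supported prior on $\mathcal P$ has an $(s,m+n)$-lock with $s\le\delta n$. Then $\mathcal P$ has an $(m,\varepsilon)$-separation whose output includes the lock's message.*

#### 3.1.2 From Hardness of Learning to a Persistent Gap

Set
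$$
\eta=\frac1{100N},\qquad \ell=\Big\lceil\log_2\frac{109\,\Gamma/\alpha+1}{\eta}\Big\rceil,\qquad q=\lceil e^{48\ell/\eta}\rceil,\qquad b=\log q,
$$
$$
B=2(b+1),\qquad t=\lceil108B/\alpha\rceil,\qquad T=\lceil2^{13}\ell^2/\eta\rceil .
$$
The lock will use $T$ blocks of $t$ samples, with $q$ rows per block and $\ell$ possible row lengths. Note that $B\ge3/\eta$.

Given a finitely supported prior, draw $P$ from it. Then draw a block $Z\sim P^t$ and further independent samples $Y_1,Y_2,\dots$ from $P$. Let $Q_k$ be the conditional density of $Z$ given $Y^k$, and define
$$
\Delta_k=\log\frac{P^t(Z)}{Q_k(Z)} .
$$
This is the informed attacker's lead in predicting $Z$ over an observer with $k$ samples.

**Lemma 3.5.** *If $\mathsf L(\mathcal P,\alpha)>10k_0/\eta+t$, then some finitely supported prior on $\mathcal P$ satisfies $\Pr[\Delta_k<B]\le\eta$ for every $k\le k_0$.*

**Lemma 3.6.** *Let $w\ge1$ and $k_0=\lceil(\ell+1)/\eta\rceil\,w$. For a prior as in Lemma 3.5, there is $k\le k_0$ such that*
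$$
\Pr\big[B\le\Delta_k<2^\ell B\ \text{ and }\ \Delta_k-\Delta_{k+w}\le\tfrac14\Delta_k\big]\ge1-8\eta. \tag{2}
$$

#### 3.1.3 From a Persistent Gap to a Lock

**Lemma 3.7.** *Suppose a finitely supported prior satisfies (2) with $w=m'+(T-1)t$. Then some prior on its support has a $(Tt,m')$-lock.*

#### 3.1.4 Putting the Pieces Together

We have $\ell,B=O(\Lambda)$, and hence $Tt=O(\Lambda^3/\alpha)$. For large $C$, the first hypothesis of Theorem 3.1 gives $Tt\le\delta n$.

Take $m'=m+n$ and $w=m'+(T-1)t\le m+2n$. Then $k_0=O(\Lambda(m+n))$ in Lemma 3.6, so the second hypothesis lets us apply Lemma 3.5. Lemmas 3.6 and 3.7 give a $(Tt,m+n)$-lock, and Lemma 3.4 gives the separation. ∎

## 4 Sample-based MIA against a Single Gaussian Mechanism

Let $\mathcal G_d$ be the class of nondegenerate Gaussians on $\mathbb R^d$, and let $\mathcal G_d^{\mathrm{id}}$ consist of those with identity covariance. The proofs for this section are in Appendix B.

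**Theorem 4.1.** *There is $C=C(\varepsilon)$ such that the following holds for $n,d\ge C$ and $C/n\le\rho^2\le1$. There is an estimator that is $\rho$-accurate for every member of $\mathcal G_d$ and is an $(m,\varepsilon)$-separation for $\mathcal G_d$ with $m=\lfloor nd^2/C\rfloor$. Conversely, $\mathsf M_\varepsilon(\mathcal G_d,n)\le Cnd^2$.*

The next algorithm is deterministic and uses no encoding.

**Theorem 4.2.** *There are constants $\gamma,K,C$, depending on $\varepsilon$, such that the following holds for $n\ge C$ and $d=K\lceil\gamma n/K\rceil$. Let $A$ cut the empirical mean into $K$ consecutive segments of equal length and release them as an unordered multiset. Then $A$ is an $(\lfloor n^2/C\rfloor,\varepsilon)$-separation for $\mathcal G_d^{\mathrm{id}}$.*

This matches the $O(nd)$ upper bound from Theorem 3.3. Knowledge of the population is what allows an attacker to restore the missing labels.

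**Theorem 4.3.** *There is $C=C(\varepsilon)$ such that the following holds for $\rho>0$ and $d\ge C(n+n^2\rho^2)$. For every fixed noise-adding mechanism, there is an attack using $Cn$ samples that has advantage at least $1-\varepsilon$ on every member of $\mathcal G_d$ for which the mechanism is $\rho$-accurate.*

## A Proofs from Section 3

### A.1 Proof of Lemma 3.4

Put $n'=n-s\ge n/2$ and $D=\lceil n/\delta\rceil$. Choose a finite measurable partition of $\mathcal X$ such that, under each $P$ in the support of the prior, two independent samples share a cell with probability at most $2\delta^3/n^2$. This is possible because, along a refining sequence of partitions that separates points, that probability decreases to $\Pr[X=X']$.

**The algorithm.**

1. Shuffle the records, and apply the lock to the first $s$ of them to obtain $(\kappa,\omega)$.
2. Choose $g:\mathcal X\to[D]$ by giving each cell an independent uniform value.
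3. Form a table $F\in[D]^{N\times n'}$. Row $\kappa$ is $(g(X_i))_{i>s}$, and all other entries are independent and uniform.
4. Output $(\omega,g,F)$.

We verify (1).

**The informed attacker.** Recover $\kappa$, and answer IN if the target's hash occurs in that row. Averaged over the prior, the true-positive rate is at least $1-2\delta$. The false-positive rate is at most $\delta+n(1/D+2\delta^3/n^2)\le3\delta$.

**The sample-based attacker.** We bound the total variation between the IN and OUT views. At a cost of $\delta$, assume that the IN target is uniform among the last $n'$ records.

Each view is then a randomized function of $(\kappa,\omega)$ and at most $m+n'+1\le m+n$ samples not used by the lock. By secrecy, we may replace $\kappa$ with an independent uniform index in both views, at a cost of $2\delta$.

Now reveal $P$. Given $P$, the pair $(\omega,Y^m)$ is independent of the rest of the view, so we discard it. Let $v$ be the target's hash. Given $(P,g,F,v)$, the target has law $P(\,\cdot\mid g=v)$ in both cases. It therefore suffices to compare the two laws of $(F,v)$ given $(P,g)$.

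Both are randomized functions of at most $n$ independent draws from $p$, the law of $g(X)$ under $P$. Let $u$ be uniform on $[D]$. Then
$$
\mathbb E_g\,\chi^2(p\|u)=D\,\mathbb E_g\sum_xp(x)^2-1\le D\cdot\frac{2\delta^3}{n^2}\le\frac{4\delta^2}n .
$$
By Pinsker's inequality, replacing $p$ with $u$ in both views costs at most $2\sqrt2\,\delta\le3\delta$.

The table is now uniform. Under OUT, $v$ is independent and uniform. Under IN, it is a uniformly chosen entry of $F$. The $\chi^2$ divergence between these laws is $(D-1)/(Nn')\le2\delta^2$, so their total variation is at most $\delta$. The costs sum to $7\delta$. ∎

### A.2 Proof of Lemma 3.5

Put $r=\sqrt\alpha/6$, so that $tr^2\ge3B$. Let $M_0=\lceil9/\eta\rceil k_0+t$, which is less than $\mathsf L(\mathcal P,\alpha)$. Choose a finite net $\mathcal P_0\subseteq\mathcal P$ of radius $\min\{r,\,0.1/\sqrt{2M_0}\}$. Assuming the lemma fails, we construct a learner that uses $M_0$ samples.

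**A good predictor gives a short list.** For a density $Q$ on $\mathcal X^t$, define
$$
\mathcal C(Q)=\big\{P\in\mathcal P_0:\ P^t\{z:P^t(z)<e^BQ(z)\}\ge\eta/2\big\}.
$$
Suppose $\mathcal C(Q)$ contains $r$-separated elements $P_1,\dots,P_{N_0}$, where $N_0=\lfloor e^{2B}\rfloor$. Let $D_j$ be the set on which $P_j^t$ strictly exceeds the other $N_0-1$ densities. Then
$$
P_j^t(D_j^c)\le\sum_{i\ne j}\int\sqrt{P_i^tP_j^t}\le N_0e^{-tr^2}\le e^{-B}\le\eta/4 .
$$
The definition of $\mathcal C(Q)$ now gives $Q(D_j)\ge e^{-B}\eta/4$. The sets $D_j$ are disjoint and $N_0e^{-B}\eta/4>1$, which is a contradiction. So a maximal $r$-separated subset of $\mathcal C(Q)$ is a list of at most $e^{2B}$ distributions that $r$-covers $\mathcal C(Q)$.

**Short lists give a learner.** By assumption, every prior on $\mathcal P_0$ has some $k\le k_0$ with $\Pr[\Delta_k<B]>\eta$. For this $k$, we have $\Pr[P\in\mathcal C(Q_k)]\ge\eta/2$. Thus, for every prior, some rule maps $k_0$ samples to a list of size at most $e^{2B}$ that comes within $r$ of $P$ with probability at least $\eta/2$.

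The vectors of success probabilities of randomized rules form a convex subset of $[0,1]^{\mathcal P_0}$. By the minimax theorem, one rule succeeds with probability at least $\eta/3$ for every $P\in\mathcal P_0$.

Run this rule $\lceil9/\eta\rceil$ times and merge the lists. The merged list comes within $r$ of $P$ except with probability $e^{-3}<0.05$. Apply Lemma C.3 to it with $t$ fresh samples. This step fails with probability at most $\lceil9/\eta\rceil e^{2B-4tr^2}<0.05$.

We obtain error $H\le5r$ with probability $0.9$ on $\mathcal P_0$. By the choice of the net, the same learner has error $H\le6r=\sqrt\alpha$ with probability $0.8$ on $\mathcal P$. This contradicts $M_0<\mathsf L(\mathcal P,\alpha)$. ∎

### A.3 Proof of Lemma 3.6

Since $Z$ and $Y^k$ are independent given $P$,
$$
\mathbb E\Delta_k=I(P;Z\mid Y^k)\le I(P;Z)\le t\Gamma .
$$
Lemma C.1 gives $\mathbb E(-\Delta_k)^+\le1$. Using $t\le109B/\alpha$ and Markov's inequality,
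$$
\Pr[\Delta_k\ge2^\ell B]\le\frac{t\Gamma+1}{2^\ell B}\le\eta .
$$

Let $\phi(x)=\log_2\min\{\max\{x,B/2\},2^\ell B\}$. This function is nondecreasing and $(3/B)$-Lipschitz, and its range has length $\ell+1$. By telescoping, there is a multiple $k<k_0$ of $w$ for which $G=\phi(\Delta_k)-\phi(\Delta_{k+w})$ satisfies $\mathbb EG\le\eta$.

We have $\Delta_{k+w}-\Delta_k=\log(Q_k(Z)/Q_{k+w}(Z))$. So Lemma C.1 gives $\mathbb E(-G)^+\le3/B\le\eta$, and hence $\mathbb EG^+\le2\eta$.

If $B\le\Delta_k<2^\ell B$ and $\Delta_{k+w}<\frac34\Delta_k$, then $G\ge\log_2(4/3)>1/3$. This has probability at most $6\eta$. Adding the two tails of $\Delta_k$ proves (2). ∎

### A.4 Proof of Lemma 3.7

Draw $P$ from the prior. From $P$, draw independently $k$ samples $W$, the attacker's $m'$ samples $Y$, and blocks $Z_1,\dots,Z_T$ of length $t$. We treat $W$ as public and fix it at the end. Let $Q$ be the conditional density of a block given $W$.

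**Step 1: Hiding the blocks.** Independently for each $i\in[T]$:

1. Choose $\tau_i$ uniformly from $\{2^{j-1}B:0\le j<\ell\}$, and put $K_i=\lceil e^{\tau_i}\rceil$.
2. Fill a $q\times K_i$ array with independent decoys drawn from $Q$.
3. Overwrite a uniformly random entry with $Z_i$.

Let $U_i$ be the resulting array, whose shape reveals $\tau_i$. Let $J_i\in[q]$ be the row containing $Z_i$. Write $U=(U_i)_i$ and $J=(J_i)_i$.

Let $Q^{(i)}$ be the conditional density of $Z_i$ given $W$, $Y$, and all other blocks. Define $R=P^t/Q$ and $R_i=Q^{(i)}/Q$. Since the prior has finite support, both are almost surely probability densities with respect to $Q$.

Call block $i$ *typical* if
$$
B\le\log R(Z_i)<2^\ell B\qquad\text{and}\qquad\log R_i(Z_i)\le\tfrac14\log R(Z_i).
$$
The density $Q^{(i)}$ conditions on exactly $k+w$ samples. So by (2), each block is typical with probability at least $1-8\eta$. By Markov's inequality, at least $T/2$ blocks are typical, except with probability $16\eta$.

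Call a typical block *good* if $2\tau_i\le\log R(Z_i)<4\tau_i$. For a good block,
$$
R(Z_i)\ge e^{2\tau_i}\qquad\text{and}\qquad R_i(Z_i)\le K_i. \tag{3}
$$
Given $P$ and all real samples, each typical block is good independently with probability $1/\ell$. Chebyshev's inequality then gives
$$
\Pr\big[\text{fewer than }T/(4\ell)\text{ blocks are good}\big]\le16\eta+8\ell/T\le17\eta. \tag{4}
$$

**Step 2: Comparing the attackers on one block.** Define
$$
h_i=-\log\Pr(J_i\mid P,W,U_i),\qquad h_i'=-\log\Pr(J_i\mid W,Y,U,J_1,\dots,J_{i-1}).
$$
We claim that
$$
\mathbb E\xi_i\le6,\qquad\text{where }\ \xi_i=\big(b\cdot\mathbf 1[i\text{ is good}]-(h_i'-h_i)\big)^+. \tag{5}
$$

Let $\mathcal F_i$ be generated by $W,Y,U$ and $(J_j,Z_j)_{j\ne i}$, and put $h_i''=-\log\Pr(J_i\mid\mathcal F_i)$. This conditions on more than $h_i'$ does. Also, $\Pr(J_i\mid\mathcal F_i,P)=e^{-h_i}$, because the blocks are independent given $(P,W)$. Lemma C.1 therefore gives
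$$
\mathbb E(h_i-h_i')^+\le1\qquad\text{and}\qquad\mathbb E(h_i''-h_i')^+\le1. \tag{6}
$$
The first bound handles the event that block $i$ is not good.

By Bayes' rule, $e^{-h_i}$ is the sum of $R$ over row $J_i$, divided by its sum over the whole array. Hence $h_i$ is at most the sum of $R$ over the other rows, divided by $R(Z_i)$. Condition on $P$, the real samples, and the scales $\tau_j$. These determine which blocks are good, and the decoys remain distributed as $Q$. For a good block, (3) and $\tau_i\ge b+1$ bound the conditional mean of $h_i$ by $qK_ie^{-2\tau_i}\le1$.

Similarly, $e^{-h_i''}=\mathrm{row}_i/\mathrm{tot}_i$, where these are the sums of $R_i$ over row $J_i$ and over the array. Thus
$$
b-h_i''=\log\frac{\mathrm{row}_i}{K_i}+\log\frac{qK_i}{\mathrm{tot}_i}.
$$
For a good block, (3) bounds the conditional mean of $\mathrm{row}_i/K_i$ by $2$. For the last term, condition instead on $W,Y,\tau_i$ and the other blocks. Then $\mathrm{tot}_i/(qK_i)$ is the density of $U_i$ relative to an array of decoys only. By Lemma C.1, the positive part of the last term has mean at most $1$.

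When block $i$ is good, we therefore have
$$
\xi_i\le h_i+(h_i''-h_i')^++\frac{\mathrm{row}_i}{K_i}+\Big(\log\frac{qK_i}{\mathrm{tot}_i}\Big)^+ .
$$
This event contributes at most $1+1+2+1$ to $\mathbb E\xi_i$. Together with the first bound in (6), this proves (5).

**Step 3: Adding up the blocks.** Put $\gamma=Tb/(8\ell)$. Except with probability $\eta$, we have $\sum_i\xi_i\le6T/\eta\le\gamma$. By (4), except with probability $18\eta$,
$$
\sum_ih_i'\ge\sum_ih_i+\gamma. \tag{7}
$$

Given $(P,W)$, the $h_i$ are i.i.d. with some mean $\bar h\in[0,b]$. Lemma C.1, applied with the uniform distribution on $[q]$, gives $\Pr[h_i>b+x\mid P,W]\le e^{-x}$. So their conditional second moment is at most $b^2+2b+2\le2b^2$. Chebyshev's inequality gives
$$
\Pr\Big[\Big|\sum_ih_i-T\bar h\Big|>\gamma/8\Big]\le\frac{2^{13}\ell^2}T\le\eta .
$$
Define $a=\frac\gamma8\lceil8T\bar h/\gamma+1\rceil$. This is a function of $(P,W)$ that takes at most $64\ell+1$ values. Outside the event just bounded,
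$$
\sum_ih_i\le a\le\sum_ih_i+3\gamma/8. \tag{8}
$$

Make $a$ public as well, and let $V=(W,a,Y,U)$. Then
$$
\Pr(J\mid V)\le\frac{\Pr(J\mid W,Y,U)}{\Pr(a\mid W,Y,U)} .
$$
The numerator is $e^{-\sum_ih_i'}$. The denominator is at least $e^{-\gamma/8}$, except with probability $(64\ell+1)e^{-\gamma/8}\le\eta$. Also, $\Pr(J\mid P,W,U)=e^{-\sum_ih_i}$. By (7) and (8), with probability at least $1-20\eta$,
$$
\Pr(J\mid P,W,U)\ge e^{-a}\qquad\text{and}\qquad\Pr(J\mid V)\le e^{-a-\gamma/2}. \tag{9}
$$

**Step 4: Extracting the key.** Choose a uniformly random function
$$
f=(f_1,f_2):[q]^T\to\big[\lceil e^{a+\gamma/4}\rceil\big]\times[N].
$$
Set $\omega=(U,f,f_1(J))$ and $\kappa=f_2(J)$.

The informed attacker lists all strings whose probability given $(P,W,U)$ is at least $e^{-a}$. There are at most $e^a$ of them. It picks one that matches $f_1(J)$ and applies $f_2$. By (9), it fails with probability at most $20\eta+e^{-\gamma/4}\le21\eta$.

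By (9) and Lemma C.2, replacing $f(J)$ with an independent uniform value changes the law of $(f(J),f,V)$ by at most
$$
20\eta+\tfrac12\sqrt{2Ne^{-\gamma/4}}\le21\eta .
$$
By the triangle inequality, replacing only $\kappa$ changes the law of $(\kappa,\omega,V)$ by at most $42\eta$.

**Step 5: Fixing the public information.** Both errors are averages over $(W,a)$. So there is a value of $(W,a)$ for which the conditional errors sum to at most $63\eta\le\delta$. Conditioning on this value changes only the prior: given $P$, the samples $Y$ and the blocks remain independent draws from $P$. Hard-wiring $Q$ and $a$ gives a $(Tt,m')$-lock for the conditioned prior. ∎

### A.5 Proof of Theorem 3.2

Suppose there is no $(m,\varepsilon)$-separation. Put $u=m+n$ and $r_0^2=C_1/n$, with $C_1$ large. We bound the local metric entropy of $\mathcal P$, and then apply the classical argument of Le Cam and Birgé.

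Let $r\ge r_0$. Let $\mathcal N\subseteq\mathcal P$ be an $(r/2)$-separated subset of a ball of radius $r$ centered in $\mathcal P$. If $r\ge2$, then $|\mathcal N|\le1$. Otherwise, apply Theorem 3.1 to $\mathcal N$ with $\alpha=r^2/16$. Since $\Gamma(\mathcal N)\le\beta r^2$, we have $\Lambda\le\log(e+16\beta)$, and the condition on $n$ holds for large $C_1$. As $\mathcal N$ has no separation, $\mathsf L(\mathcal N,r^2/16)\le C_2u$.

An estimate within $r/4$ identifies a member of $\mathcal N$. Fano's inequality gives
$$
\tfrac23\log|\mathcal N|\le C_2u\beta r^2+\log2 .
$$
Since $ur^2\ge1$, we get $\log|\mathcal N|\le C_3ur^2$.

Thus, within $\mathcal P$, every ball of radius $r\ge r_0$ is covered by $e^{C_3ur^2}$ balls of radius $r/2$. Iterating, a ball of radius $2^jr_0$ is covered by $\exp(2C_3u4^jr_0^2)$ balls of radius $r_0/2$. It therefore contains at most that many points of a maximal $r_0$-separated subset of $\mathcal P$.

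Apply Lemma C.3 to this subset, with $r=r_0$ and $s=C_4u$ samples. Grouping the points into dyadic shells bounds the failure probability by
$$
\sum_{j\ge3}\exp\big(2C_3u4^jr_0^2-s4^{j-2}r_0^2\big)\le\tfrac13
$$
for large $C_4$. Hence $\mathsf L(\mathcal P,25C_1/n)\le C_4(m+n)$, which proves the contrapositive. ∎

### A.6 Proof of Theorem 3.3

Let $\alpha=\varepsilon^2/(48^2n)$, and run the learner $O(\log(1/\varepsilon))$ times. With probability at least $1-\varepsilon/4$, a majority of its outputs are within $\sqrt\alpha$ of $P$.

From a fixed countable dense subset of $\mathcal P$, choose the first element $\hat P$ that is within $2\sqrt\alpha$ of a majority of the outputs. On the event above, it exists and satisfies $H(\hat P,P)\le3\sqrt\alpha$. Run the optimal informed attack for $(A,\hat P)$.

The advantage of any fixed test differs between $P$ and $\hat P$ by at most $2\,\mathrm{TV}(P^{n+1},\hat P^{n+1})\le12\sqrt{n\alpha}$. So the expected loss relative to $\mathrm{adv}^\star(A,P)$ is at most $24\sqrt{n\alpha}+2\cdot\varepsilon/4=\varepsilon$. ∎

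## B Proofs from Section 4

### B.1 Proof of Theorem 4.1

The upper bound follows from Theorem 3.3 and the standard rate $\mathsf L(\mathcal G_d,\alpha)=O(d^2/\alpha)$, attained by the empirical mean and covariance. For the lower bound, we give an explicit lock.

**The lock.** In this proof, let $t=\lfloor\delta n/2\rfloor$, $\lambda=18\log(N/\delta)$, and $r^2=\lambda/t$. For large $C$, we have $r\le1/2$.

Let $E$ be symmetric with zero diagonal and independent uniform entries $\pm r/\sqrt{d(d-1)}$ above the diagonal, so that $\|E\|_F=r$. The population is $P_E=\mathcal N(0,I+E)$. Write $P_0=\mathcal N(0,I)$.

The lock publishes a list of $N$ blocks. A uniformly random position $\kappa$ holds the $t$ real samples, and the other positions hold independent draws from $P_0^t$.

**Recovery.** Let $e_j$ be the eigenvalues of $E$. Then
$$
1-H^2(P_E,P_0)=\prod_j\Big(1-\frac{e_j^2}{(2+e_j)^2}\Big)^{1/4}\le e^{-r^2/36}.
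$$
Choose the block that maximizes $R=P_E^t/P_0^t$. A given decoy $Z'$ ties or beats the real block $Z$ with probability at most $\mathbb E\sqrt{R(Z')/R(Z)}\le e^{-\lambda/18}$. So the error is at most $\delta$.

**Secrecy.** Let $Y$ consist of $m'=m+2n$ samples, and let $Q_Y$ be the conditional law of the real block. We use the second-moment method of [IS03]. Let $E,E'$ be independent draws from the posterior given $Y$. A Gaussian integral gives $\int P_EP_{E'}/P_0=\det(I-EE')^{-1/2}$.

Put $\theta=\mathrm{tr}(EE')/r^2\in[-1,1]$. Since $|\mathrm{tr}((EE')^j)|\le r^{2j}$, the series for the logarithm gives $-\log\det(I-EE')\le r^2\theta+r^4$. Therefore
$$
1+\mathbb E\,\chi^2(Q_Y\|P_0^t)\le e^{\lambda^2/(2t)}\,\mathbb Ee^{\lambda\theta/2}. \tag{10}
$$

If $E,E'$ were independent draws from the prior, $\theta$ would be an average of $p=\binom d2$ independent signs, and $e^{p\theta^2/4}$ would have mean at most $\sqrt2$. The KL divergence of their actual joint law from this product law is
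$$
I(E;E')\le I(E;Y)\le m'\max_E\mathrm{KL}(P_E\|P_0)\le m'r^2 .
$$
The Donsker–Varadhan inequality gives
$$
\mathbb E\theta^2\le\frac{4(m'r^2+1)}p=O(1/C),
$$
where the implicit constant depends only on $\varepsilon$.

Since $|\theta|\le1$ and $\lambda$ is fixed, the right side of (10) is at most $1+\delta^2$ for large $C$. Replacing the real block with a decoy thus changes its joint law with $Y$ by at most $\delta/2$. After this replacement, $\kappa$ is independent of the list and of $Y$. The triangle inequality shows that we have a $(t,m+2n)$-lock.

**The estimator.** Append $s'=\lceil2/\rho^2\rceil$ further records $V_1,\dots,V_{s'}$ to the lock's message. For large $C$, we have $2\le s'\le\delta n/2$, and the result is a $(t+s',m+n)$-lock. Lemma 3.4 gives a separation whose output $O$ includes these records. We release
$$
\hat\mu=\bar V+\zeta\,(V_1-V_2),
$$
where $\bar V$ is their mean and $\zeta=\zeta(O)$ is chosen as follows.

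Encode $O$, by a Borel injection, as a bit sequence $(o_j)_{j\ge0}$ with $o_0=0$. In the first coordinate of $\bar V$, overwrite all sufficiently late binary digits so that digit number $2^j(2i+1)$ equals $o_j$. The first coordinates of $V_1$ and $V_2$ differ almost surely. So, by starting late enough, this change is realized by some $|\zeta|\le\rho/5$.

Each $o_j$ can be read from $\hat\mu$ as a limit over $i$. Thus $\hat\mu$ and $O$ determine each other, and all advantages are unchanged. Finally, for every Gaussian,
$$
\big(\mathbb E\|\Sigma^{-1/2}(\hat\mu-\mu)\|^2\big)^{1/2}\le\sqrt{d/s'}+\frac\rho5\sqrt{2d}\le\rho\sqrt d. \qquad∎
$$

### B.2 Proof of Theorem 4.2

Choose $\gamma,K,\lambda,C$ in this order, each sufficiently large. Use the prior $\mu\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=\lambda/(nd)$. Superscripts denote segments. We verify (1).

**The informed attacker.** As $n\to\infty$, we have $n\langle\mu^{(i)},\mu^{(j)}\rangle\to(\lambda/K)\mathbf 1[i=j]$ in probability. Given $\mu$, the score $n\langle\mu^{(i)},\bar X^{(j)}\rangle$ is Gaussian with mean $n\langle\mu^{(i)},\mu^{(j)}\rangle$ and variance $n\|\mu^{(i)}\|^2$. For large $\lambda$, giving each label its highest-scoring segment recovers $\bar X$ with probability at least $1-\delta$.

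For a target $X$, the statistic $\langle X-\mu,\bar X-\mu\rangle$ has mean $0$ under OUT and $d/n$ under IN. Its variance is at most $2d/n$. Thresholding at $d/(2n)$ makes each error at most $8/\gamma\le\delta$. So the average advantage is at least $1-4\delta$.

**The sample-based attacker.** The posterior of $\mu$ given $Y^m$ is $\mathcal N(\nu,\sigma_m^2I)$, with $\sigma_m\le\sigma$ and $\mathbb E\|\nu\|^2\le dm\sigma^4$. Put $x=(n+1)\sigma_m^2$. The expected KL divergence of the conditional law of $(X_0,\dots,X_n)$ from $\mathcal N(0,I)^{n+1}$ is
$$
\frac{n+1}2\,\mathbb E\|\nu\|^2+\frac d2\big(x-\log(1+x)\big)\le\frac{\lambda^2(m+n)}{nd}\le\delta^2 .
$$
At a cost of $2\delta$, we may therefore take the records to be standard Gaussians independent of $Y^m$.

Give the attacker $W=\sqrt n\,g\bar X$, where $g$ is a secret uniform cyclic shift of the segments. The release is a function of $W$, and $W$ is standard Gaussian and independent of $g$. Given $W$, the target has law $\mathcal N(0,I)$ under OUT. Under IN, it has law
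$$
\frac1K\sum_g\mathcal N\big(gW/\sqrt n,\ (1-1/n)I\big).
$$
Replacing this covariance with $I$ costs $O(\sqrt d/n)=o(1)$. The resulting mixture has $\chi^2$ divergence
$$
\frac1{K^2}\sum_{g,g'}e^{\langle gW,g'W\rangle/n}-1
$$
from $\mathcal N(0,I)$. This converges in probability to $(e^\gamma-1)/K$. For large $K$ and $n$, the expected total variation between the two laws of the target is at most $\delta$. So every attack has average advantage at most $3\delta$. ∎

### B.3 Proof of Theorem 4.3

Write $\hat\mu=\bar X+\xi$, and let $\Xi$ be the covariance of $\xi$, which the attacker knows. Accuracy means that $\mathrm{tr}(\Sigma^{-1}\Xi)\le\rho^2d$. Assume first that $\Xi\succ0$. We use a ridge-regularized form of the inner-product attack of [DSSUV15, HSU25].

**The attack.** Let $D_0=C_1n$ and $k=C_2D_0$, for large integers $C_1,C_2$. Normalized differences of reference samples give independent vectors $V_0,\dots,V_k\sim\mathcal N(0,\Sigma)$. Define
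$$
\hat\Sigma=\frac1k\sum_{i=1}^kV_iV_i^\top,\qquad M_\lambda=(\hat\Sigma+\lambda\Xi)^{-1}.
$$
Choose $\hat\lambda>0$ with $V_0^\top M_{\hat\lambda}V_0=2D_0$, and answer OUT if there is none. Put $M=M_{\hat\lambda}$.

Let $Y_0$ be a fresh sample, and let $\bar Y$ be the mean of $n$ more. On target $X$, answer IN if
$$
(X-Y_0)^\top M(\hat\mu-\bar Y)\ge D_0/(6n). \tag{11}
$$
The attack uses $O(n)$ samples. It is invariant under linear changes of coordinates, so we analyze it with $\Sigma=I$.

**The regularizer.** Let $D(\lambda)=\mathrm{tr}\,(I+\lambda\Xi)^{-1}$, which decreases continuously from $d$ to $0$. Define $\lambda_0<\lambda_1$ by $D(\lambda_0)=8D_0$ and $D(\lambda_1)=D_0/2$. Jensen's inequality gives $D(\lambda)\ge d/(1+\lambda\rho^2)$. For $C\ge16C_1$, it follows that
$$
\lambda_0\ge\frac d{16D_0\rho^2}\ge n .
$$

By [KL17], the empirical covariance $\hat S$ of $k$ samples from $\mathcal N(0,S)$ satisfies
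$$
\mathbb E\|\hat S-S\|_{\mathrm{op}}=O\Big(\sqrt{\|S\|_{\mathrm{op}}\,\mathrm{tr}(S)/k}+\mathrm{tr}(S)/k\Big).
$$
Apply this to the vectors $(I+\lambda_0\Xi)^{-1/2}V_i$. Except with probability $O(C_2^{-1/2})$, we get $\pm(\hat\Sigma-I)\preceq\frac12(I+\lambda_0\Xi)$. On this event,
$$
\tfrac23(I+\lambda\Xi)^{-1}\preceq M_\lambda\preceq2(I+\lambda\Xi)^{-1}\qquad\text{for all }\lambda\ge\lambda_0. \tag{12}
$$

For such $\lambda$, the quantity $V_0^\top M_\lambda V_0$ has conditional mean $\mathrm{tr}\,M_\lambda$ and variance at most $4\,\mathrm{tr}\,M_\lambda$. By (12), its mean lies in $[16D_0/3,16D_0]$ at $\lambda_0$, and in $[D_0/3,D_0]$ at $\lambda_1$. The quantity is continuous and strictly decreasing in $\lambda$. So Chebyshev's inequality gives $\hat\lambda\in[\lambda_0,\lambda_1]$, except with probability $O(1/D_0)$. In that case, $\hat\lambda\ge n$ and $D_0/3\le\mathrm{tr}\,M\le16D_0$.

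**The test.** Given $M$, the statistic in (11) has mean $0$ under OUT, and mean $\mathrm{tr}(M)/n\ge C_1/3$ under IN. In both cases, its variance is at most
$$
\frac5n\mathrm{tr}(M^2)+2\,\mathrm{tr}(M\Xi M)\le\frac5n\mathrm{tr}\big(M(I+\hat\lambda\Xi)M\big)\le\frac{10}n\mathrm{tr}\,M\le160\,C_1 .
$$
Each error is therefore $O(1/C_1)$. Taking $C_1$ and $C_2$ large proves the theorem when $\Xi\succ0$.

**Singular noise.** If $\mathrm{rank}\,\Xi\ge d/2$, project onto the range of $\Xi$. Projection does not increase Mahalanobis norms. So the argument above applies in dimension at least $d/2$, with $2\rho^2$ in place of $\rho^2$ and a larger $C$.

Otherwise, project onto $\ker\Xi$, where the noise vanishes, and use any positive definite matrix as the regularizer. The same proof applies, because $\hat\lambda\ge n$ was needed only to bound the variance due to the noise. ∎

## C Helper Lemmas

The following three facts are standard.

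**Lemma C.1.** *Let $X$ have conditional density $p$ given a $\sigma$-field $\mathcal F$. Let $p'$ be any $\mathcal F$-measurable probability density. Then $G=\log(p'(X)/p(X))$ satisfies $\Pr[G>x\mid\mathcal F]\le e^{-x}$ and $\mathbb EG^+\le1$.*

*Proof.* We have $\mathbb E[e^G\mid\mathcal F]\le1$. Apply Markov's inequality and integrate. ∎

**Lemma C.2** (Leftover hashing [HILL99, RW05]). *Let $J$ take finitely many values. Given $V$, let $f$ be a uniformly random function into a set of size $D(V)$, independent of $J$. If $\Pr(J\mid V)\le\theta/D(V)$ except with probability $\zeta$, then replacing $f(J)$ with an independent uniform value changes the law of $(f(J),f,V)$ by at most $\zeta+\frac12\sqrt\theta$.*

*Proof.* Fix $V$, and split the law of $J$ as $p_1+p_2$, where $p_1$ keeps the atoms of mass at most $\theta/D$. By Cauchy–Schwarz, the image of $p_1$ under $f$ is at expected $\ell_1$ distance at most $(D\sum_jp_1(j)^2)^{1/2}\le\sqrt\theta$ from the uniform measure of the same mass. The corresponding distance for $p_2$ is at most twice its mass. Average over $V$ and divide by two. ∎

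**Lemma C.3** (Selection by testing [Bir83, LC86]). *Let $\mathcal N$ be a finite set of distributions and let $r>0$. There is a rule that selects $\hat P\in\mathcal N$ using $s$ samples from $P$, with the following guarantee. If $P^*\in\mathcal N$ and $H(P,P^*)\le r$, then*
$$
\Pr[H(\hat P,P)>5r]\le\sum_{P'\in\mathcal N:\ H(P',P^*)\ge4r}e^{-sH^2(P',P^*)/4}.
$$

*Proof.* We use the Le Cam–Birgé testing theorem [LC86, Chapter 16]: two convex sets of densities at Hellinger distance at least $h$ can be tested from $s$ samples with both worst-case errors at most $e^{-sh^2}$.

For each pair in $\mathcal N$ at distance at least $4r$, apply this test to the balls of radius $r$ around them. These balls are convex, and their distance is at least half that of their centers. Output any candidate that loses no test, if one exists.

The displayed sum bounds the probability that $P^*$ loses a test. If it loses none, then every undefeated candidate is within $4r$ of $P^*$, and hence within $5r$ of $P$. ∎
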